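\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\arabic*),leftmargin=4ex,itemsep=0ex}

\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Sph{\mathbb{S}}
\def\dd{\mathrm{d}}
\def\ii{\mathrm{i}}
\def\ip#1#2{\langle #1,#2\rangle}

\begin{document}
\begin{center}
  \large\textbf{Spherical harmonic series for multivariate 1-stable
    densities:\\ a sharp threshold for convergence}\\[1.5ex]
  \normalsize Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  The spherical harmonic series at the origin is studied for densities of
  nondegenerate 1-stable laws on $\R^d$, $d\ge2$. If the law is not strictly
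  stable, the radius of convergence is at least $m+|b|\sigma$. Here $b$ is
  $2/\pi$ times the first moment of the spectral measure, $m$ is the
  smallest scale of a Cauchy projection, and $\sigma$ is the decay rate of
  the harmonics of the spectral measure on the scale $e^{-\sigma j/\ln j}$.
  For every finite $\sigma$ the bound is attained by positive smooth
  spectral densities. Thus, for $b\ne0$, the series converges everywhere if
  the spectral density is real analytic, and need not do so if it is only
  quasi-analytic. Whenever the series converges everywhere, its terms on the
  sphere of radius $r$ do not stay below 1 before degree
  $\exp\{(1-o(1))r/|b|\}$, and this is exact for polynomial spectral
  densities. For a finitely supported spectral measure, the series converges
  everywhere if and only if $b$ is not a nonnegative combination of $d-1$
  atoms.
\end{abstract}

\section{Introduction}
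A stable density on $\R$ is the sum of its Maclaurin series on the whole line
when the stability index $\alpha$ exceeds 1, and also when $\alpha=1$ and the
law is skewed (\cite{zolotarev}, Section 2.4). Multivariate expansions for
$\alpha>1$ go back to \cite{kalinauskaite}, and expansions for strictly
stable laws can be found in \cite{fristedt,arkhipov}. The work closest to the
present one is by Chi \cite{chi}. Building on the use of spherical harmonics
in \cite{pivato}, it gives an everywhere convergent series of spherical
harmonics for $\alpha\in(1,2)$, and a series convergent off the origin for
$\alpha\in(0,1)$ and polynomial spectral densities. It leaves $\alpha=1$
open, and raises the possibility that no simple series exists in that case.

For $\alpha=1$ and $d\ge2$, integral formulas for the density are known
\cite{abdulhamid,matsui}. The density is also real analytic, because the
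characteristic function decays exponentially; see \cite{dong} for estimates
in the isotropic case. There is, however, a reason to doubt that the
univariate theorem extends. No matter how skewed a 1-stable vector is, one of
its projections is Cauchy, and the Cauchy density has poles. This paper shows
that the theorem extends nonetheless, and finds how fast the harmonics of the
spectral measure must decay to guarantee it.

Throughout, $d\ge2$, $\Sph$ is the unit sphere of $\R^d$, and $\omega$ is its
surface measure. Let $\mu$ be a 1-stable law with no shift and with spectral
spherical measure $\lambda$. That is (\cite{sato}, Theorem 14.10),
$\widehat\mu(z)=\int e^{\ii\ip xz}\mu(\dd x)=e^{-\Phi(z)}$, where
\begin{align*}
  \Phi(z)=\int_\Sph\psi(\ip zv)\,\lambda(\dd v),\qquad
  \psi(t)=|t|+\frac{2\ii}\pi\,t\ln|t|.
\end{align*}
If $\lambda=P\omega$, then $P$ is called the spectral density. For $s>0$,
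\begin{align}\label{e:scale}
  \Phi(sz)=s\Phi(z)+\ii\ip bz\,s\ln s,\qquad
  b=\frac2\pi\int_\Sph v\,\lambda(\dd v),
\end{align}
so $\mu$ is strictly stable exactly when $b=0$. Let $V$ be the restriction of
$\Phi$ to $\Sph$. The law is always assumed to be nondegenerate, which means
$\min\Re V>0$. It then has the density
$g(x)=(2\pi)^{-d}\int e^{-\ii\ip xz-\Phi(z)}\,\dd z$.

Section \ref{s:prelim} writes down the analogue for $\alpha=1$ of the series
obtained in \cite{chi} for $\alpha>1$, defines its radius of convergence $R$,
and collects the tools. One has $R=\infty$ if and only if $g$ extends to an
entire function on $\C^d$.

Section \ref{s:radius} contains the main results. For $b\ne0$ it proves
\begin{align*}
  R\ge m+|b|\sigma,
\end{align*}
where $m$ is the smallest scale of a Cauchy projection of $\mu$, and $\sigma$
is the exponent with which the $j$th harmonic of $\lambda$ decays on the
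scale $e^{-\sigma j/\ln j}$. It then shows that for every finite $\sigma$,
equality holds for arbitrarily small smooth perturbations of any positive
polynomial spectral density with $b\ne0$, and is generic among such
perturbations. So neither the scale $j/\ln j$ nor the constants can be
improved. In particular, no Gevrey class of order greater than 1 guarantees
convergence everywhere, and neither does the quasi-analytic class of Denjoy
\cite{denjoy}.

Section \ref{s:rate} gives a lower bound on the number of terms that is valid
for all $\lambda$. If $R=\infty$, then $b\ne0$, and on the sphere of radius
$r$ there are terms of size at least 1 whose degree is at least
$\exp\{(1-o(1))r/|b|\}$. Polynomial spectral densities with $b\ne0$ attain
this bound. For them the section also gives a series whose terms are in
closed form, up to constants that depend only on $d$ and $|b|$. Section
\ref{s:discrete} characterizes the finitely supported $\lambda$ with
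$R=\infty$. The paper does not characterize $R=\infty$ for arbitrary
$\lambda$, and it does not treat expansions at infinity.

\section{Preliminaries}\label{s:prelim}
Write $\|\cdot\|$ for the supremum norm on $\Sph$ and $u_x=x/|x|$. The form
$\ip\cdot\cdot$ is extended bilinearly to $\C^d$, and logarithms take their
principal values. The letter $n$ denotes a large integer, and
\begin{align*}
  L=\ln n.
\end{align*}
Positive constants $C$ and $c$ may change from line to line but do not depend
on $n$ or $j$. A sequence $t_n$ is \emph{negligible} if $|t_n|^{1/n}\to0$.

\subsection{Spherical harmonics}
Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$ and
$\pi_j$ the orthogonal projection onto it (\cite{andrews}, Chapter 9). The
projection has a real continuous kernel bounded by $C(j+1)^{d-2}$, so it also
acts on finite measures. For $h\in\mathcal H_j$ and bounded $f$,
\begin{align}\label{e:harm}
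  \|h\|^2\le C(j+1)^d\int_\Sph|h|^2\,\dd\omega,\qquad
  \|\pi_jf\|\le C(j+1)^d\|f\|.
\end{align}
By the Funk--Hecke formula and Fubini's theorem, $\pi_jV=a_j\pi_j\lambda$
with constants $a_j$ independent of $\lambda$. Their values are found in
\cite{chi}, Theorem 1. The even and odd cases there combine into
\begin{align}\label{e:aj}
  a_j=-\ii^j\,\pi^{d/2-1}\frac{\Gamma((j-1)/2)}{\Gamma((j+d+1)/2)},
  \qquad |a_j|\asymp j^{-1-d/2},\qquad j\ge2.
\end{align}
In particular, $V$ is a polynomial if the spectral density is.

On a great circle, a polynomial $Q$ of degree at most $j$ is a trigonometric
polynomial of degree at most $j$. Hence Bernstein's growth inequality gives,
for orthonormal $u,w\in\R^d$,
\begin{align}\label{e:bern}
  |Q(u\sin\phi+w\cos\phi)|\le e^{j|\Im\phi|}\|Q\|,\qquad\phi\in\C.
\end{align}
If $Q$ is homogeneous of degree $j$, then
\begin{align}\label{e:hom}
  |Q(x)|\le(|\Re x|+|\Im x|)^j\,\|Q\|,\qquad x\in\C^d.
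\end{align}
Indeed, write $x=x_1w+x_2u$ with $u,w$ orthonormal. By continuity one may
assume $(x_1,x_2)=t(\cos\phi,\sin\phi)$ with $t,\phi\in\C$. Then
$|t|e^{|\Im\phi|}=\max|x_1\pm\ii x_2|\le|\Re x|+|\Im x|$.

When $b\ne0$, let $\Sph_b=\{w\in\Sph:\ip bw=0\}$ and use the coordinates
\begin{align*}
  v(\phi,w)=u_b\sin\phi+w\cos\phi,\qquad
  \omega(\dd v)=\cos^{d-2}\phi\,\dd\phi\,\dd w,
\end{align*}
where $|\phi|\le\pi/2$ and $w\in\Sph_b$. For $d=2$, $\Sph_b$ has two points,
$\dd w$ is counting measure, and the harmonics on $\Sph_b$ have degree 0 or
1. For $u\in\Sph$, $\ip u{v(\phi,w)}=t\sin(\phi+\phi_0)$ with $t\in[0,1]$ and
$\phi_0$ real. Therefore
\begin{align}\label{e:cosh}
  |\ip u{v(\phi,w)}|\le\cosh(\Im\phi),\qquad\phi\in\C.
\end{align}

\subsection{The series for the density}
For $\Re A>0$ and $\Re p\ge0$, define
\begin{align}\label{e:K}
  K_n(A,p)=\frac1{n!}\int_0^\infty s^{n+d-1}e^{-As-ps\ln s}\,\dd s.
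\end{align}
This function is continuous, and $\partial_AK_n=-(n+1)K_{n+1}$. For imaginary
$p$, $\Re K_0$ is, up to normalization, the kernel used in
\cite{abdulhamid,matsui}. For a function $W$ on $\Sph$, put
$K_n[W](v)=K_n(W(v),\ii\ip bv)$. By \eqref{e:scale}, the homogeneous term of
degree $n$ in the Taylor series of $g$ at 0 is
\begin{align}\label{e:gn}
  g_n(x)=\frac{(-\ii)^n}{(2\pi)^d}\int_\Sph\ip xv^nK_n[V](v)\,\omega(\dd v).
\end{align}
Let $S_{j,n}=(-\ii)^j\pi_jK_n[V]$. The Funk--Hecke formula for $\ip uv^n$
(\cite{chi}, Section 4.3) turns $\sum g_n(x)$ into
\begin{align}\label{e:series}
  \frac{2^{1-d}}{\pi^{d/2}}\sum_{n=0}^\infty n!\Bigl(\frac{|x|}2\Bigr)^n
  \sum_{k=0}^{\lfloor n/2\rfloor}
  \frac{(-1)^kS_{n-2k,n}(u_x)}{k!\,\Gamma(n-k+d/2)}.
\end{align}
Its radius of convergence $R$ is defined by
\begin{align*}
  1/R=\limsup_{n\to\infty}\|g_n\|^{1/n}.
\end{align*}
The $(n,k)$ term of \eqref{e:series} is $|x|^n(\pi_{n-2k}g_n)(u_x)$. So by
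\eqref{e:harm}, if $r<R$, the double series converges absolutely and
uniformly on $\{|x|\le r\}$. Its sum there is $g$, because $g$ is real
analytic. If $r>R$, its terms are not uniformly bounded on $\{|x|=r\}$. By
\eqref{e:hom} and Cauchy's estimates, $R=\infty$ if and only if $g$ extends
to an entire function.

\subsection{Estimates of the kernel}
Put $\nu=n+d$. For $p>0$, the substitution $r=ps$ gives
\begin{align}\label{e:K2}
  K_n(A,p)=\frac{p^{-\nu}}{n!}\int_0^\infty r^{\nu-1}
  \exp\{-r\ln r+r(\ln p-A/p)\}\,\dd r.
\end{align}
The right side is holomorphic for $A\in\C$ and $p\notin(-\infty,0]$. By
analytic continuation it equals the integral \eqref{e:K} whenever $\Re p>0$.
By continuity it does so also when $\Re A>0$, $\Re p=0$, and $p\ne0$. Use
\eqref{e:K2} to extend $K_n$. On their respective domains, the two formulas
give
\begin{align}\label{e:Kabs}
  |K_n(A,p)|\le K_n(\Re A,\Re p),\qquad |K_n(A,p)|\le K_n(-|A|,|p|).
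\end{align}

\begin{lemma}\label{l:K}\leavevmode
  \begin{enumerate}
  \item Fix $C_0>1$. Uniformly over real $a,q$ with $|a|\le C_0$,
    $0\le q\le C_0$, and $a+qL\ge1/C_0$,
    \begin{align*}
      K_n(a,q)\le e^{o(n)}(a+qL)^{-n}.
    \end{align*}
  \item Suppose $A_n\to A$ and $p_nL\to B$, where $\Re B>0$ and $\rho=A+B$ is
    real and positive. Then $|K_n(A_n,p_n)|^{1/n}\to1/\rho$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  1) By convexity, $s\ln s\ge s(1+\ln t)-t$ for $t>0$. Take $t=n/L$. Since
  $qL\le(1+C_0^2)(a+qL)$, one has $a+q(1+\ln t)=(1+o(1))(a+qL)$ uniformly.
  The claim follows from
  \begin{align*}
    K_n(a,q)\le\frac{\Gamma(\nu)}{n!}\,e^{qt}\,[a+q(1+\ln t)]^{-\nu}.
  \end{align*}

  2) The functions $y[A_n+p_n+p_n\ln(\nu y)]$ converge to $\rho y$ locally
  uniformly in $\Re y>0$. By Hurwitz's theorem they take the value 1 at
  points $y_n\to1/\rho$. Put $t=\nu y_n$ and $q=tp_n$. Then
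  $qL/n\to B/\rho$, so $q=o(n)$ and eventually $\Re q>0$. From \eqref{e:K2},
  \begin{align*}
    K_n(A_n,p_n)&=t^\nu K_n(t(A_n+p_n\ln t),tp_n)\\
    &=t^\nu K_n(\nu-q,q)
    =\frac{\Gamma(\nu)}{n!}\,y_n^\nu\,e^q\,\mathrm E\,e^{-q(\xi\ln\xi-\xi+1)},
  \end{align*}
  where $\xi$ is a gamma variable with mean 1 and variance $1/\nu$. Since
  $0\le\xi\ln\xi-\xi+1\le(\xi-1)^2$, the expectation differs from 1 by at
  most $|q|/\nu=o(1)$.
\end{proof}

Let $\mathcal C_\eta$ be the polygonal path with successive vertices
$-\pi/2$, $-\pi/2-\ii\eta$, $\pi/2-\ii\eta$, $\pi/2$, and write
\begin{align*}
  \int_{[\eta]}F=\int_{\Sph_b}\int_{\mathcal C_\eta}
  F(v(\phi,w))\cos^{d-2}\phi\,\dd\phi\,\dd w.
\end{align*}

\begin{lemma}\label{l:contour}
  Let $b\ne0$ and let $W$ be a polynomial with $\Re W>0$ on $\Sph$. Then
  $K_n[W](v(\phi,w))$ is continuous on the half strip $|\Re\phi|\le\pi/2$,
  $\Im\phi\le0$, and holomorphic in its interior. In particular, for every
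  polynomial $Q$,
  \begin{align}\label{e:move}
    \int_\Sph QK_n[W]\,\dd\omega=\int_{[\eta]}QK_n[W].
  \end{align}
  If $\eta=\eta_n$ is bounded and $\eta L\to\infty$, then uniformly over
  $\phi\in\mathcal C_\eta$ and $w\in\Sph_b$,
  \begin{align}\label{e:oncontour}
    |K_n[W](v(\phi,w))|\le e^{o(n)}
    \Bigl(\frac{\coth\eta}{|b|L\cosh(\Im\phi)}\Bigr)^n.
  \end{align}
\end{lemma}
\begin{proof}
  The second argument of $K_n$ is $p=\ii|b|\sin\phi$. For $\phi=x-\ii y$,
  \begin{align}\label{e:p}
    \Re p=|b|\cos x\sinh y,\qquad |p|^2=|b|^2(\sin^2x+\sinh^2y).
  \end{align}
  Thus $\Re p\ge0$ on the half strip, and $p=0$ only at $\phi=0$, near which
  $\Re W>0$. This proves the first claim, and Cauchy's theorem gives
  \eqref{e:move}. On $\mathcal C_\eta$, both $W$ and $p$ are bounded, and
  $|p|\ge|b|\tanh\eta\cosh y$. Hence $|p|L\to\infty$ uniformly. Now
  \eqref{e:oncontour} follows from the second inequality in \eqref{e:Kabs}
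  and part 1) of Lemma \ref{l:K}.
\end{proof}

\subsection{Cutoff functions}
Given a compact subset $E$ of a bounded open set $O$, there are
$\chi_n\in C_c^\infty(O)$ with $0\le\chi_n\le1$, $\chi_n=1$ on $E$, and
$|\partial^\gamma\chi_n|\le(Cn)^{|\gamma|}$ for $|\gamma|\le n$
(\cite{hormander}, Theorem 1.4.2). These are the cutoffs of Ehrenpreis.

Call smooth functions $h_n$ \emph{admissible} if they are supported in a
fixed compact subset of $\R^d\setminus\{0\}$ and
$|\partial^\gamma h_n|\le C^nn^{|\gamma|}$ for $|\gamma|\le n$. By Cauchy's
estimates, admissibility is preserved under multiplication by functions that
are holomorphic and bounded by $C^n$ in a fixed complex neighborhood of that
compact set. The next lemma adapts the usual Fourier test for analyticity
(\cite{hormander}, Section 8.4).

\begin{lemma}\label{l:test}
  Let $R=\infty$, let $n$ run through an infinite set of integers, and let
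  $x_n\in\R^d$. Suppose that for each $M>0$,
  \begin{align}\label{e:small}
    \sup\{|g(x)|:x\in\C^d,\ |x-x_n|\le M\}\le e^n\quad\text{for large }n.
  \end{align}
  Then for admissible $h_n$, the sequence
  $\int h_n(z)e^{-\ii n\ip{x_n}z}\widehat\mu(nz)\,\dd z$ is negligible.
\end{lemma}
\begin{proof}
  Take cutoffs $\chi_n$ with $E=\{|x|\le1\}$ and $O=\{|x|<2\}$. Given $M>1$,
  write $g(x_n+\cdot)=f_1+f_2$ with $f_1(x)=\chi_n(x/M)g(x_n+x)$. The
  integral equals
  \begin{align*}
    \int h_n(z)\widehat f_1(nz)\,\dd z+\int f_2(x)\widehat h_n(nx)\,\dd x.
  \end{align*}
  In the rest of the proof, $C$ does not depend on $M$. By \eqref{e:small}
  with radius $3M$, Cauchy's estimates, and Leibniz's rule, the $n$th
  derivative of $f_1$ in any coordinate direction is at most $(Cn/M)^n$ for
  large $n$. Integrating by parts $n$ times gives
  $|\widehat f_1(nz)|\le M^d(C/M)^n$ on the support of $h_n$. In the same
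  way, $|\widehat h_n(nx)|\le(C/|x|)^n$. Also, $f_2$ vanishes for $|x|\le M$
  and $\int|f_2|\le1$. So the integral is at most $2M^d(C/M)^n$ in modulus,
  and $M$ is arbitrary.
\end{proof}

\section{Radius of convergence}\label{s:radius}
In this section $b\ne0$. If $X\sim\mu$ and $w\in\Sph_b$, then by
\eqref{e:scale}, $\ip wX$ is a shifted Cauchy variable with scale $\Re V(w)$.
Define
\begin{align*}
  m=\min_{w\in\Sph_b}\Re V(w),\qquad
  \sigma=\liminf_{j\to\infty}\frac{\ln j}j\,\ln\frac1{\|\pi_j\lambda\|}.
\end{align*}
Since $\|\pi_j\lambda\|$ grows at most polynomially, $\sigma\in[0,\infty]$.

\begin{theorem}\label{t:lower}
  For every nondegenerate 1-stable law on $\R^d$, $d\ge2$, with $b\ne0$,
  \begin{align*}
    R\ge m+|b|\sigma.
  \end{align*}
  In particular, if $\sigma=\infty$, then $g$ is entire, and
  \eqref{e:series} converges to $g$ absolutely and uniformly on bounded sets.
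\end{theorem}

To state the converse, fix $\sigma_0\in[0,\infty)$. Let $\mathcal B$ be the
Banach space of real continuous functions $Q$ on $\Sph$ with
$\pi_0Q=\pi_1Q=0$ and
\begin{align*}
  \|Q\|_{\mathcal B}=\sum_{j\ge2}e^{\kappa_j}\|\pi_jQ\|<\infty,\qquad
  \kappa_j=\frac{\sigma_0j}{\ln j}+\frac j{(\ln j)^2}.
\end{align*}
Adding $Q\in\mathcal B$ to a spectral density changes neither its total mass
nor $b$.

\begin{theorem}\label{t:sharp}
  Let $d\ge2$ and $\sigma_0\in[0,\infty)$. Let $P_0>0$ be a polynomial
  spectral density with $b\ne0$, and let
  $\mathcal U=\{Q\in\mathcal B:P_0+Q>0\}$. Then for all $Q$ in a dense
  $G_\delta$ subset of $\mathcal U$, the 1-stable law with spectral density
  $P_0+Q$ satisfies
  \begin{align*}
    \sigma=\sigma_0\quad\text{and}\quad R=m+|b|\sigma<\infty.
  \end{align*}
\end{theorem}

\begin{remark}\leavevmode
  \begin{enumerate}
  \item The harmonics of a real analytic spectral density decay
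    geometrically, so $\sigma=\infty$. This covers the linear spectral
    density $c+\ip\theta\cdot$ of \cite{chi}, Section 6, for which $b$ is a
    positive multiple of $\theta$. The corresponding $g$ is entire, although
    every projection orthogonal to $\theta$ is Cauchy.
  \item The functions in $\mathcal B$ belong to every Gevrey class of order
    greater than 1. If $\sigma_0>0$, their derivatives of order $k\ge2$ are
    bounded by $(Ck\ln k)^k$, so they lie in Denjoy's quasi-analytic class.
    Thus $\|\pi_j\lambda\|=O(e^{-Mj/\ln j})$ forces $R=\infty$ if it holds
    for all $M$, and does not if it holds only for a given $M$.
  \item The scale $j/\ln j$ has a simple source. The term $g_n$ comes from
    frequencies $|z|$ of order $n$. At those frequencies the last term of
    \eqref{e:scale} makes $\widehat\mu$ oscillate across $\Sph_b$ like a
    harmonic of degree about $n\ln n$.
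  \end{enumerate}
\end{remark}

\subsection{Proof of Theorem \ref{t:lower}}
First let $\sigma>0$, and fix $0<\tau<\tau'<\sigma$. By \eqref{e:aj},
$\|\pi_jV\|\le Ce^{-\tau'j/\ln j}$ for $j\ge2$. Put
\begin{align*}
  V_n=\sum_{j\le nL^2}\pi_jV.
\end{align*}
Then $\|V-V_n\|\le e^{-cnL}$. By \eqref{e:K}, $|\partial_AK_n(A,p)|\le C^n$
when $p$ is imaginary and $\Re A\ge\frac12\min\Re V$. So replacing $V$ with
$V_n$ in \eqref{e:gn} causes a negligible error, uniformly in $x\in\Sph$.

Choose $M$ with $|b|M/2-\|V\|-1\ge m+|b|\tau$, and consider the rectangle
\begin{align*}
  D_n=\{\phi:|\Re\phi|\le M/L,\ -\tau/L\le\Im\phi\le0\}.
\end{align*}
Since $\ln(nL^2)\sim L$, \eqref{e:bern} shows that for large $n$,
$\phi\in D_n$, and $2\le j\le nL^2$,
\begin{align*}
  |(\pi_jV)(v(\phi,w))|\le Ce^{\tau j/L-\tau'j/\ln j}\le Ce^{-cj/\ln j}.
\end{align*}
The bound is summable in $j$, and $D_n$ shrinks to 0. By dominated
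convergence,
\begin{align}\label{e:Vn}
  \sup_{\phi\in D_n,\ w\in\Sph_b}|V_n(v(\phi,w))-V(w)|\to0.
\end{align}
In particular, $\Re V_n>0$ on $D_n$ for large $n$. By \eqref{e:p}, $\Re p\ge0$
there, where $p=\ii|b|\sin\phi$. Therefore the integrand of \eqref{e:gn},
with $V_n$ in place of $V$, is continuous in $\phi\in D_n$ and holomorphic in
the interior. Replace the segment $[-M/L,M/L]$ in the integral over $\phi$
with the other three sides of $D_n$.

On the bottom side, \eqref{e:p} and \eqref{e:Vn} give
$\Re V_n+L\Re p\ge m+|b|\tau-o(1)$. On the vertical sides and on the real
segments $M/L\le|\phi|\le\pi/2$, for large $n$,
\begin{align*}
  -|V_n|+L|p|\ge-\|V\|-1+|b|M/2\ge m+|b|\tau.
\end{align*}
Use the first inequality in \eqref{e:Kabs} on the bottom side and the second
one elsewhere. By part 1) of Lemma \ref{l:K},
$|K_n[V_n]|\le e^{o(n)}(m+|b|\tau)^{-n}$ on the whole path. By
\eqref{e:cosh}, $|\ip xv|^n\le\cosh^n(\tau/L)=e^{o(n)}$ on the path, for
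$x\in\Sph$. It follows that $R\ge m+|b|\tau$. Now let $\tau\uparrow\sigma$.

If $\sigma=0$, take $\tau=0$ and $V_n=V$. The path then stays real,
\eqref{e:Vn} holds by the continuity of $V$, and the same estimates give
$R\ge m$.\qed

\subsection{Proof of Theorem \ref{t:sharp}}
For $Z\in\mathcal B$, let $\mathcal AZ=\sum_{j\ge2}a_j\pi_jZ$. This is the
change in $V$ when $Z$ is added to the spectral density, and
$\|\mathcal AZ\|\le C\|Z\|_{\mathcal B}$. Hence $m=m(Q)$ and each $\|g_n\|$
are continuous functions of $Q$ on the open set $\mathcal U$. So for $k\ge1$,
\begin{align*}
  \mathcal G_k=\Bigl\{Q\in\mathcal U:\ \|g_n\|^{1/n}>
  \frac1{m(Q)+|b|\sigma_0+1/k}\ \text{ for some }n\ge k\Bigr\}
\end{align*}
is open. If $Q\in\bigcap_k\mathcal G_k$, then $R\le m+|b|\sigma_0$. Since
$\sigma\ge\sigma_0$ for every $Q\in\mathcal U$, Theorem \ref{t:lower} then
gives both equalities. Polynomials are dense in $\mathcal B$. By Baire's
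theorem, it suffices to show that each polynomial $Q\in\mathcal U$ is in the
closure of each $\mathcal G_k$.

Fix such $Q$ and $k$. Let $V$ and $m$ refer to $P_0+Q$, so $V$ is a
polynomial. Fix $\tau>\sigma_0$ with $|b|(\tau-\sigma_0)<1/k$, and
$w_0\in\Sph_b$ with $\Re V(w_0)=m$. Put
\begin{align*}
  \rho=m+|b|\tau,\qquad\Lambda_n(v)=\ip{w_0}v^nK_{n+1}[V](v).
\end{align*}
The function $\Lambda_n$ governs the first order response of $g_n(w_0)$ to a
change in $V$. Steps 1--3 construct $Z_n\in\mathcal B$ such that
\begin{align}\label{e:goal}
  \|Z_n\|_{\mathcal B}=1,\qquad
  \Bigl|\int_\Sph(\mathcal AZ_n)\Lambda_n\,\dd\omega\Bigr|
  \ge e^{-o(n)}\rho^{-n}.
\end{align}
Step 4 passes from this linear estimate to the density.

\medskip\noindent\emph{Step 1: a complex latitude on which $\Lambda_n$ is
  large.} Let
\begin{align*}
  \phi_n=-\frac1L\Bigl(\frac{\Im V(w_0)}{|b|}+\ii\tau\Bigr),\qquad
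  p_n=\ii|b|\sin\phi_n,
\end{align*}
and for $w\in\Sph_b$,
\begin{align*}
  F_n(w)=\Lambda_n(v(\phi_n,w))
  =(\ip{w_0}w\cos\phi_n)^nK_{n+1}(V(v(\phi_n,w)),p_n).
\end{align*}
Since $p_nL\to|b|\tau-\ii\Im V(w_0)=\rho-V(w_0)$, part 2) of Lemma \ref{l:K}
gives $|F_n(w_0)|=e^{o(n)}\rho^{-n}$.

For large $n$, all the values $V(v(\phi_n,w))$ lie in a fixed closed disc in
the open right half plane. On a slightly larger concentric disc,
$|K_{n+1}(\cdot,p_n)|\le C^n$ by \eqref{e:K}. Replace $K_{n+1}(\cdot,p_n)$
with its Taylor polynomial of degree $\lceil n\sqrt L\,\rceil$ at the center.
This turns $F_n$ into a polynomial $\widetilde F_n(w)$ of degree
$O(n\sqrt L)$. The uniform error is at most $C^ne^{-cn\sqrt L}$, which is
negligible.

Decompose $\widetilde F_n$ into spherical harmonics on $\Sph_b$. One
component $H_n$, of degree $l=l_n=O(n\sqrt L)$, satisfies
$\sup|H_n|\ge e^{-o(n)}\rho^{-n}$. Let $h_n=\overline{H_n}/\sup|H_n|$. By
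orthogonality and the first inequality in \eqref{e:harm}, applied on
$\Sph_b$,
\begin{align}\label{e:hF}
  \Bigl|\int_{\Sph_b}h_nF_n\,\dd w\Bigr|\ge e^{-o(n)}\rho^{-n}.
\end{align}

\medskip\noindent\emph{Step 2: a test function with a pole on that latitude.}
Extend $h_n$ to $\R^d$ as a homogeneous polynomial of degree $l$ in the
component orthogonal to $b$. Then $h_n(v(\phi,w))=h_n(w)\cos^l\phi$ and
$\|h_n\|=1$. Define
\begin{align*}
  Y_n(v)=\frac{h_n(v)}{\ip{u_b}v-\sin\phi_n}.
\end{align*}
Let $\eta=L^{-1/2}$. For large $n$, the only pole of $Y_n(v(\phi,w))$ between
the real axis and $\mathcal C_\eta$ is $\phi_n$. By Lemma \ref{l:contour} and
the residue theorem,
\begin{align*}
  \int_\Sph Y_n\Lambda_n\,\dd\omega=\int_{[\eta]}Y_n\Lambda_n
  -2\pi\ii(\cos\phi_n)^{l+d-3}\int_{\Sph_b}h_nF_n\,\dd w.
\end{align*}
On $\mathcal C_\eta$, $|Y_n|\le C\sqrt L\,e^{l\eta}\le C^n$, while
$|\Lambda_n|\le(C/\sqrt L)^n$ by \eqref{e:cosh} and \eqref{e:oncontour}. So
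the first term on the right is negligible. Since
$|\cos\phi_n|^l=e^{O(l/L^2)}=e^{o(n)}$, \eqref{e:hF} yields
$|\int_\Sph Y_n\Lambda_n\,\dd\omega|\ge e^{-o(n)}\rho^{-n}$.

The function $\pi_0Y_n+\pi_1Y_n$ is a polynomial of degree at most 1 and norm
$O(L)$. By \eqref{e:move} and the same bound on $\Lambda_n$, its integral
against $\Lambda_n$ is negligible. Thus $Y_n^*=Y_n-\pi_0Y_n-\pi_1Y_n$
satisfies
\begin{align}\label{e:YL}
  \Bigl|\int_\Sph Y^*_n\Lambda_n\,\dd\omega\Bigr|\ge e^{-o(n)}\rho^{-n}.
\end{align}

\medskip\noindent\emph{Step 3: the norm of the test function.} Let $T_s$ be
the Chebyshev polynomials. Their generating function gives
\begin{align*}
  \frac{\ii\cos\phi_n}{t-\sin\phi_n}
  =1+2\sum_{s\ge1}(\ii e^{-\ii\phi_n})^sT_s(t),\qquad -1\le t\le1,
\end{align*}
where $|e^{-\ii\phi_n}|=e^{-\tau/L}$. The projection $\pi_j$ annihilates
$h_nT_s(\ip{u_b}\cdot)$ if $l+s<j$. So by \eqref{e:harm},
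$\|\pi_jY_n\|\le CLj^de^{-\tau(j-l)/L}$ for $j\ge2$. Together with
\eqref{e:aj}, this gives
\begin{align*}
  \sum_{j\ge2}e^{\kappa_j}\frac{\|\pi_jY_n\|}{|a_j|}
  \le CLe^{\tau l/L}\sum_{j\ge2}j^{2d}e^{\kappa_j-\tau j/L}\le e^{o(n)}.
\end{align*}
The last inequality holds because $l/L=o(n)$, $\kappa_j=O(n/L)$ for $j\le n$,
and, for large $n$, $\kappa_j-\tau j/L\le-(\tau-\sigma_0)j/(2L)$ for $j>n$.

Let $Z'$ and $Z''$ be the real and imaginary parts of
$\sum_{j\ge2}a_j^{-1}\pi_jY_n$. They belong to $\mathcal B$, their norms are
at most $e^{o(n)}$, and $Y_n^*=\mathcal AZ'+\ii\mathcal AZ''$. By
\eqref{e:YL}, one of them satisfies \eqref{e:goal} after normalization.

\medskip\noindent\emph{Step 4: the perturbation.} Put
\begin{align*}
  f_n(\theta)=\frac{(-\ii)^n}{(2\pi)^d}
  \int_\Sph\ip{w_0}v^nK_n[V+\theta\mathcal AZ_n](v)\,\omega(\dd v).
\end{align*}
For small real $\theta$, this is $g_n(w_0)$ for the spectral density
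$P_0+Q+\theta Z_n$. As $\|\mathcal AZ_n\|\le C$, the function $f_n$ is
holomorphic and bounded by $C^n$ on a fixed disc about 0. Hence on
$[-1/n,1/n]$ it differs from its Taylor polynomial $\widetilde f_n$ of degree
$n$ by at most $(C/n)^n$. By $\partial_AK_n=-(n+1)K_{n+1}$ and
\eqref{e:goal}, $|f_n'(0)|\ge e^{-o(n)}\rho^{-n}$. Bernstein's inequality for
polynomials on an interval gives
\begin{align*}
  |f_n'(0)|=|\widetilde f_n'(0)|\le n^2\max_{[-1/n,1/n]}|\widetilde f_n|.
\end{align*}
So there is $\theta_n\in[-1/n,1/n]$ with
$|f_n(\theta_n)|\ge e^{-o(n)}\rho^{-n}$. Now $Q_n=Q+\theta_nZ_n\to Q$ in
$\mathcal B$, $m(Q_n)\to m$, and $\rho<m+|b|\sigma_0+1/k$. Therefore
$Q_n\in\mathcal G_k$ for large $n$.\qed

\section{Rate of convergence}\label{s:rate}
When $R=\infty$, let $N(r)$ be the least integer $N\ge1$ such that
$r^n\|g_n\|<1$ for all $n>N$. It is the degree beyond which all the $g_n$ are
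smaller than 1 on the sphere of radius $r$.

\begin{theorem}\label{t:rate}
  Let $\mu$ be a nondegenerate 1-stable law on $\R^d$, $d\ge2$.
  \begin{enumerate}
  \item If $R=\infty$, then $b\ne0$ and
    \begin{align*}
      \liminf_{r\to\infty}\frac{\ln N(r)}r\ge\frac1{|b|}.
    \end{align*}
  \item If $\mu$ has a polynomial spectral density and $b\ne0$, then
    \begin{align*}
      \lim_{r\to\infty}\frac{\ln N(r)}r
      =\limsup_{n\to\infty}\|g_n\|^{1/n}\ln n=\frac1{|b|}.
    \end{align*}
  \end{enumerate}
\end{theorem}

Thus, for a polynomial spectral density $P$, the series converges everywhere
if and only if $\pi_1P\ne0$. In that case it can be rearranged so that only
harmonics of polynomials appear, as is done in \cite{chi} for $\alpha>1$. Let
$\zeta_j\in\mathcal H_j$ be the zonal harmonic with pole $u_b$ and
$\zeta_j(u_b)=1$. Put
\begin{align*}
  \gamma_{n,j}=\int_\Sph\zeta_jK_n[1]\,\dd\omega.
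\end{align*}
For given $n$ and $j$, this constant depends only on $d$ and $|b|$.

\begin{prop}\label{p:closed}
  If $\mu$ has a polynomial spectral density of degree $q$ and $b\ne0$, then
  \begin{align*}
    g(x)=(2\pi)^{-d}\sum_{n=0}^\infty\sum_{j=0}^{nq}\gamma_{n,j}\,
    \pi_j\bigl[(1-V-\ii\ip x\cdot)^n\bigr](u_b),\qquad x\in\R^d.
  \end{align*}
  The series converges absolutely and uniformly on bounded sets.
\end{prop}

\subsection{Proof of Theorem \ref{t:rate}}
1) Let $R=\infty$. The main step is the following claim: there is no infinite
set of integers $n$ along which \eqref{e:small} holds, for every $M$, with
$x_n=-bL$.

Suppose there is such a set. Take cutoffs $\chi_n$ with $E=\{2\le|z|\le3\}$
and $O=\{1<|z|<4\}$, and define
\begin{align*}
  I_n(\theta)=\int\chi_n(z)e^{-n\theta\Phi(z)}\,\dd z.
\end{align*}
This is an entire function with $I_n(0)\ge c$, and $|I_n(\theta)|\le C^n$ for
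$|\theta|\le3$. Let $\theta_n$ maximize $|I_n|$ on $[1,2]$, and put
$x_n'=-b\ln(n\theta_n)$. By \eqref{e:scale},
\begin{align*}
  I_n(\theta_n)=\theta_n^{-d}\int\chi_n(z/\theta_n)\,
  e^{-\ii n\ip{x_n'}z}\,\widehat\mu(nz)\,\dd z.
\end{align*}
Since $x_n'-x_n$ is bounded, Lemma \ref{l:test} shows that $I_n(\theta_n)$ is
negligible. Let $\delta>0$ be the harmonic measure of $[1,2]$ at 0 in the
slit disc $\{|\theta|<3\}\setminus[1,2]$. By the two constants theorem,
$I_n(0)\le|I_n(\theta_n)|^\delta C^{n(1-\delta)}\to0$. This contradicts
$I_n(0)\ge c$ and proves the claim.

If $b=0$, then $x_n=0$ and \eqref{e:small} holds trivially. Hence $b\ne0$.
Next, suppose that $N(r)\le e^{r/\beta}$ for some $\beta>|b|$ along a
sequence $r\to\infty$. Fix $\beta'\in(|b|,\beta)$ and $t\in(|b|/\beta',1)$,
and put $n=\lfloor e^{r/\beta'}\rfloor$. Given $M$, if $r$ is large, then
every $x\in\C^d$ with $|x+bL|\le M$ satisfies $|\Re x|+|\Im x|\le tr$. The
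sequence $\|g_k\|$ is bounded, and $\|g_k\|<r^{-k}$ for $k>N(r)$. So by
\eqref{e:hom}, for large $r$ in the sequence,
\begin{align*}
  |g(x)|\le C\sum_{k\le N(r)}r^k+\frac1{1-t}
  \le\exp\{Ce^{r/\beta}\ln r\}\le e^n.
\end{align*}
This contradicts the claim.

2) Fix $\eta>0$ and apply \eqref{e:move} to \eqref{e:gn}. By \eqref{e:cosh}
and \eqref{e:oncontour},
\begin{align*}
  \|g_n\|\le e^{o(n)}\Bigl(\frac{\coth\eta}{|b|L}\Bigr)^n.
\end{align*}
Letting $\eta\to\infty$ gives $\limsup\|g_n\|^{1/n}\ln n\le1/|b|$. In
particular $R=\infty$, and $N(r)\to\infty$ by 1). For large $r$, the integer
$n=N(r)$ satisfies $r^n\|g_n\|\ge1$. Hence
$r^{-1}\ln N(r)\le\|g_n\|^{1/n}\ln n$. Together with 1), this proves both
equalities.\qed

\subsection{Proof of Proposition \ref{p:closed}}
For $p\notin(-\infty,0]$, the function $K_0(\cdot,p)$ is entire, and
$K_0(A-t,p)=\sum_nt^nK_n(A,p)$. The convergence is locally uniform in
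$(A,t,p)$. Apply \eqref{e:move} with $\eta=1$ to \eqref{e:gn}, sum over $n$,
and expand again at $A=1$. Then
\begin{align*}
  (2\pi)^dg(x)=\int_{[1]}K_0[V+\ii\ip x\cdot]
  =\sum_{n=0}^\infty\int_{[1]}(1-V-\ii\ip x\cdot)^nK_n[1].
\end{align*}
By \eqref{e:move} with $W=1$, each integral in the sum equals the
corresponding integral over $\Sph$. As $K_n[1]$ is zonal, the Funk--Hecke
formula gives $\int_\Sph hK_n[1]\,\dd\omega=\gamma_{n,j}h(u_b)$ for
$h\in\mathcal H_j$. This yields the stated series, since $b\ne0$ implies
$q\ge1$.

By $\|\zeta_j\|=1$, \eqref{e:bern}, and Lemma \ref{l:contour},
$|\gamma_{n,j}|\le e^j(C/L)^n$. For bounded $x$ and $j\le nq$, the other
factor in the $(n,j)$ term is at most $C^n$ by \eqref{e:harm}. Absolute and
uniform convergence follows.\qed

\section{Examples with discrete spectral spherical measure}\label{s:discrete}
Theorem \ref{t:sharp} describes the generic law of a given smoothness. An
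individual law can do better. For finitely supported $\lambda$, convergence
everywhere is decided by the position of $b$ among the atoms.

\begin{theorem}\label{t:discrete}
  Let $\lambda=\sum_{j=1}^k\lambda_j\delta_{v_j}$, where $\lambda_j>0$ and
  the $v_j\in\Sph$ span $\R^d$, $d\ge2$. Then $R=\infty$ if and only if $b$
  is not a nonnegative linear combination of $d-1$ of the $v_j$.
\end{theorem}

\begin{remark}
  For $d=2$, the radius is finite exactly when $b=0$ or $\lambda$ has an atom
  at $u_b$. An atom at $-u_b$ does no harm. For independent coordinates, the
  criterion says that every coordinate must be skewed, in agreement with the
  univariate theorem.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t:discrete}]
  For real $t$, $\psi(t)=(2\ii/\pi)\,t\ln(-\ii t)$. This formula extends
  $\psi$ continuously to $\Omega=\C\setminus\{-\ii y:y>0\}$, and
  holomorphically to $\Omega\setminus\{0\}$. So $\Phi$ extends to all
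  $z\in\C^d$ such that every $\ip z{v_j}$ lies in $\Omega$, and
  \eqref{e:scale} still holds.

  \emph{Sufficiency.} Let $u\in\Sph$. By Carath\'eodory's theorem for cones
  in $u^\perp$, $b$ is not in the convex cone generated by the atoms
  orthogonal to $u$. By Farkas' lemma, there is $y\in\R^d$ such that
  \begin{align}\label{e:farkas}
    \ip yb=-1,\qquad\ip y{v_j}\ge0\ \text{ whenever }\ip u{v_j}=0.
  \end{align}
  The same $y$ works at all points near $u$, and the conditions are convex in
  $y$. A partition of unity therefore gives a smooth map $y(u)$ that
  satisfies \eqref{e:farkas} for every $u\in\Sph$.

  Put $Z_t(z)=z+\ii t|z|y(u_z)$ for $t\ge0$. Then
  $\ip{Z_t(z)}{v_j}\in\Omega$ for all $j$. By continuity, there is $t_0>0$
  with $\Re\Phi(Z_t(u))\ge c$ for $u\in\Sph$ and $t\le t_0$. From
  \eqref{e:scale} and \eqref{e:farkas},
  \begin{align}\label{e:decay}
    \Re\Phi(Z_t(z))\ge c|z|+t|z|\ln|z|,\qquad0\le t\le t_0.
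  \end{align}
  For $\epsilon\in(0,1]$, let
  $\Phi_\epsilon(Z)=\sum_j\lambda_j\psi(\ip Z{v_j}+\ii\epsilon)$. This
  function is holomorphic near every point $Z=Z_t(z)$. At such points,
  integrating $\psi'$ along vertical segments shows that
  $|\Phi_\epsilon-\Phi|\le C\ln(2+|z|)$ and that $\Phi_\epsilon\to\Phi$ as
  $\epsilon\to0$.

  The form $e^{-\ii\ip xZ-\Phi_\epsilon(Z)}\dd Z_1\wedge\cdots\wedge\dd Z_d$
  is closed. For small real $x$, by \eqref{e:decay}, its coefficient at
  $Z_t(z)$ decays exponentially in $|z|$, uniformly in $t\le t_0$ and
  $\epsilon$. Apply Stokes' theorem to the locally Lipschitz homotopy $Z_t$,
  and let $\epsilon\to0$. For small real $x$,
  \begin{align*}
    g(x)=(2\pi)^{-d}\int_{\R^d}
    e^{-\ii\ip x{Z_{t_0}(z)}-\Phi(Z_{t_0}(z))}\det Z_{t_0}'(z)\,\dd z.
  \end{align*}
  The determinant is bounded, so by \eqref{e:decay} the right side is entire
  in $x$. Hence $R=\infty$.

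  \emph{Necessity.} Suppose that $R=\infty$ and $b=\sum c_jv_j$, where all
  $c_j\ge0$ and at most $d-1$ of them are positive. By Theorem \ref{t:rate},
  $b\ne0$. Let $H$ be the span of the $v_j$ with $c_j>0$, and let
  $J=\{j:v_j\in H\}$. Choose $z_0\in H^\perp\setminus\{0\}$ that is not
  orthogonal to any $v_j$ with $j\notin J$. Then
  $\Phi_1(z)=\sum_{j\notin J}\lambda_j\psi(\ip z{v_j})$ is holomorphic near
  $z_0$.

  Write $z=z'+z''$ with $z'\in H$ and $z''\in H^\perp$. Take cutoffs $\chi_n$
  on $H$ and $\widetilde\chi_n$ on $H^\perp$ that equal 1 on fixed balls
  about 0 and $z_0$, respectively. If their supports are small enough, then
  \begin{align*}
    h_n(z)=e^{n\Phi_1(z)}\,[\chi_n*\chi_n(-\,\cdot)](z')\,
    \widetilde\chi_n(z'')
  \end{align*}
  is admissible, and $|\widehat\chi_n|\ge c$ on the unit ball of $H$.

  Let $\xi_{j,n}$, $j\in J$, be independent, with $\xi_{j,n}$ the sum of $n$
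  independent variables of characteristic exponent $\lambda_j\psi$. Put
  $X_n=\sum_{j\in J}(\xi_{j,n}-c_jnL)v_j$. By \eqref{e:scale},
  $e^{n\Phi_1(z)}\widehat\mu(nz)=\mathrm E\,e^{\ii\ip{z'}{X_n}}$. Therefore
  \begin{align*}
    \int h_n(z)\widehat\mu(nz)\,\dd z
    =\mathrm E|\widehat\chi_n(X_n)|^2\int\widetilde\chi_n
    \ge c\prod_{j\in J}\mathrm P\{|\xi_{j,n}-c_jnL|\le1/k\}.
  \end{align*}
  The summands of $\xi_{j,n}$ have a continuous positive density, which is
  asymptotic to a positive multiple of $x^{-2}$ as $x\to+\infty$
  (\cite{zolotarev}, Chapter 2). So the first $n-1$ partial sums stay in
  $[-1/k,1/k]$ with probability at least $c^n$. Since $c_j\ge0$, the last
  step then ends within $1/k$ of $c_jnL$ with probability at least
  $c(nL)^{-2}$. The integral is thus at least $c^n$. This contradicts Lemma
  \ref{l:test} with $x_n=0$.
\end{proof}

\begin{thebibliography}{99}
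\bibitem{abdulhamid} H.~Abdul-Hamid and J.~P.~Nolan (1998). Multivariate
  stable densities as functions of one dimensional projections.
  \emph{J. Multivariate Anal.} \textbf{67}, 80--89.

\bibitem{andrews} G.~E.~Andrews, R.~Askey, and R.~Roy (1999). \emph{Special
  Functions}. Cambridge University Press.

\bibitem{arkhipov} S.~V.~Arkhipov (2021). Representation of the density
  functions of a multidimensional strictly stable distributions by series of
  generalized functions. \emph{Vestnik TVGU. Ser. Prikl. Matem.}, no.~1,
  33--47.

\bibitem{chi} Z.~Chi (2020). Spherical harmonic analysis for multivariate
  stable distributions. arXiv:2010.04793.

\bibitem{denjoy} A.~Denjoy (1921). Sur les fonctions quasi-analytiques de
  variable r\'eelle. \emph{C. R. Acad. Sci. Paris} \textbf{173}, 1329--1331.

\bibitem{dong} H.~Dong, C.~Zeng, and Q.~S.~Zhang (2021). Time analyticity for
  nonlocal parabolic equations. arXiv:2108.01128.

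\bibitem{fristedt} B.~Fristedt (1972). Expansions for the density of the
  absolute value of a strictly stable vector. \emph{Ann. Math. Statist.}
  \textbf{43}, 669--672.

\bibitem{hormander} L.~H\"ormander (1990). \emph{The Analysis of Linear
  Partial Differential Operators I}, 2nd ed. Springer.

\bibitem{kalinauskaite} N.~Kalinauskait\.e (1970). On some expansions for the
  multidimensional stable densities with parameter $\alpha>1$. \emph{Liet.
  Mat. Rink.} \textbf{10}, 491--495.

\bibitem{matsui} M.~Matsui and A.~Takemura (2006). Integral representations
  of one dimensional projections for multivariate stable densities.
  arXiv:math/0608570.

\bibitem{pivato} M.~Pivato and L.~Seco (2003). Estimating the spectral
  measure of a multivariate stable distribution via spherical harmonic
  analysis. \emph{J. Multivariate Anal.} \textbf{87}, 219--240.

\bibitem{sato} K.~Sato (1999). \emph{L\'evy Processes and Infinitely
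  Divisible Distributions}. Cambridge University Press.

\bibitem{zolotarev} V.~M.~Zolotarev (1986). \emph{One-Dimensional Stable
  Distributions}. American Mathematical Society.
\end{thebibliography}
\end{document}
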